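# The Exact Value of Perturbation in Online Risk Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Hong, and Nelson (2019) monitor the conditional exceedance probability of a portfolio with stored sample paths, and they improve their estimates by perturbing the initial values of the paths. We determine the best perturbation and how much it can gain. Our criterion is the time-averaged error for the worst loss region and the best statistical method, with known dynamics, as the number $n$ of independent paths grows. For $m\ge3$ Brownian risk factors, the optimal perturbation is Gaussian with $2/m$ times the terminal covariance. In the limit it divides the mean squared error by exactly
$$G_m=(1-2/m)^{-m/2}(1+2/m)^{-1-m/2},$$
which is 1.45 for three factors and 1.10 for five. The same perturbation and gain apply to classification regret when $m\ge5$. Both statements follow from a sharp error formula that also holds for smooth uniformly elliptic diffusions. The gain in mean squared error is asymptotic to $(\log n)/8$ for two Brownian factors and has order $\log\log n$ for one.

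**Keywords:** simulation analytics • perturbation method • minimax lower bound • experiment design • variance reduction

## 1. Introduction

Revaluing a derivative portfolio is slow, whereas its risk factors move all the time. Jiang et al. (2019) therefore proposed to simulate $n$ paths in advance and record which of them end in a large loss. These data are then used to estimate the conditional probability of such a loss as the real market evolves.

Their perturbation method exploits the analyst's control over the simulation by spreading out the initial values of the paths. Their Theorem 6 shows that, under a correct logistic model, the variance reduction ratios of all but at most one of the coefficients diverge as the monitoring date approaches zero. Their experiments fix the perturbation size at 5%. They leave the choice of initial values, and the use of importance sampling, to future research.

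We ask which perturbation is best, and how much it improves the monitored probability itself. To separate the value of the design from the merits of a regression model, we allow every statistical method and take the worst case over loss regions. For $m$ standard Brownian factors on $[0,1]$, we prove the following asymptotics for the time-averaged mean squared error (MSE).

| Factors | No perturbation | Best perturbation | Perturbation variance |
|---|---|---|---|
| $m=1$ | $(\log\log n)/(4n)$ | between $0.642/n$ and $0.653/n$ | $3/4$ (error within 2% of best) |
| $m=2$ | $(\log n)^2/(16n)$ | $(\log n)/(2n)$ | $1$ |
| $m\ge3$ | $2\pi\kappa(1-2/m)^{-m/2}n^{-2/m}$ | $2\pi\kappa(1+2/m)^{1+m/2}n^{-2/m}$ | $2/m$ |

The optimum is over all deterministic or independently drawn initial values. The constant $\kappa$ depends on $m$. We prove that it exists but do not evaluate it, and it cancels from every comparison of designs. Thus the gain is unbounded for one or two factors, and it is $1+2/m^2+O(m^{-3})$ for many factors.

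We also solve the Brownian problem at a single date $u$. There the optimal variance is $u$ and the gain in MSE is $(1-u^2)^{-m/2}$. This gain tends to one as $u\to0$, which is where the coefficient ratios of Jiang et al. diverge. The two results are compatible, because a coefficient can be poorly determined in directions in which the real path has hardly moved.

### 1.1. Literature Review

Three bodies of work are relevant. The first concerns learning from stored paths. After Jiang et al. (2019), Cai et al. (2020) and Wang et al. (2026) developed boosting and forest methods for online risk estimation. Dispersed initial values are also used for American options (Rasmussen 2005, Létourneau and Stentoft 2023). These papers analyze particular estimators.

The second concerns likelihood ratios (Broadie and Glasserman 2004, Feng and Staum 2017). Our baseline estimator is of this type, with weights cut off in the spirit of Ionides (2008). The closest work on design is Feng and Song (2020), who optimize where to simulate for a pooled likelihood ratio estimator and finitely many scenarios. The square-root sampling density behind our upper bounds in Section 5 is classical in importance sampling. What we add there is the matching lower bound for all methods.

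The third concerns sharp asymptotics for point sets. The functional in our Theorem 1, its minimizer, and the method of cutting space into cells come from quantization theory (Zador 1982, Graf and Luschgy 2000). Optimizing a sharp minimax constant over designs is familiar for smooth function classes (Efromovich 2007). Our unperturbed errors for $m=1,2$ are asymptotically one quarter of the expected squared Wasserstein distance between a Gaussian sample and its law. For that distance, see Berthet and Fort (2020) when $m=1$, and Ledoux (2017), Talagrand (2018), and Caglioti and Pieroni (2023) when $m=2$. We borrow a partition of the plane from the last paper but use none of these theorems. We know of no earlier sharp minimax evaluation of perturbation.

Section 2 defines the problem, and Section 3 gives the baseline estimator. Section 4 contains the main theorem, and Section 5 treats the cases with large gains. Sections 6 and 7 give numerical values and open questions. The longer proofs are in the appendices.

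## 2. Problem Statement

Scale the horizon to $T=1$. The risk factors form a Markov process in $\mathbb R^m$. For $0\le u<1$, let $k_u(x,\cdot)$ be the density of the terminal state given the state $x$ at time $u$. The real path $S$ starts at $0$. We write $\rho_u$ for the density of $S(u)$ and put $\rho=\rho_1$. The centered Gaussian density with covariance $\Sigma$ is $\varphi_\Sigma$, and $\varphi_v=\varphi_{vI}$ for a scalar $v$.

The loss exceeds its threshold when $S(1)$ lies in a Borel set $A$. The quantity to be monitored is $p_u(S(u))$, where
$$p_u(x)=\int_A k_u(x,y)\,dy .$$
The analyst knows the dynamics but learns about $A$ only by revaluing the portfolio.

### 2.1. The Data

A *design* $D$ specifies independent initial values $z_1,\dots,z_n$. They may be deterministic, and their laws may differ and depend on $n$. Independent paths $S_i$ are simulated from $z_i$, independently of $S$. The data are these paths and the exact labels $Y_i=1\{S_i(1)\in A\}$.

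Let $q_i$ be the density of $S_i(1)$, and let $\bar q_n=n^{-1}\sum_i q_i$. If every $z_i$ has law $\mu$, we call the design $\mu$ and write $q_\mu=\int k_0(z,\cdot)\,\mu(dz)$. The unperturbed design is $\delta_0$.

### 2.2. Monitoring Error

A *monitor* is a jointly measurable function $a(u,x)\in[0,1]$ of the date, the current state, and the data. We use two error functions,
$$\ell_2(a,p)=(a-p)^2,\qquad \ell_1(a,p)=a(\alpha-p)^++(1-a)(p-\alpha)^+ .$$
The first is for estimation. The second is the usual regret for classification at a level $\alpha\in(0,1)$: here $a$ is the probability of declaring the portfolio dangerous, and a wrong declaration costs $|p-\alpha|$.

Both functions take values in $[0,1]$, are convex in $a$, and are 2-Lipschitz in each argument. An estimate $\hat p\in[0,1]$ yields an action with $\ell_s\le|\hat p-p|^s$, namely $a=\hat p$ for $s=2$ and $a=1\{\hat p>\alpha\}$ for $s=1$.

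The minimax error of a design is
$$\mathcal E_n(D)=\inf_a\sup_A\ \mathrm E\int_0^1\ell_s\big(a(u,S(u)),\,p_u(S(u))\big)\,du. \tag{1}$$
Let $\mathcal E_n^0=\mathcal E_n(\delta_0)$ and $\mathcal E_n^*=\inf_D\mathcal E_n(D)$. The *gain* from perturbation is $\mathcal E_n^0/\mathcal E_n^*$.

### 2.3. Assumptions

**Assumption 1.** *There is a constant $C_0$ with $k_u(x,y)\le C_0(1-u)^{-m/2}$. The functions $k_0(z,\cdot)$, $z\in\mathbb R^m$, have a common modulus of continuity $\omega$.*

**Assumption 2.** *The density $\rho$ is positive, and $\int\rho^\epsilon<\infty$ for every $\epsilon>0$. There is a continuous, uniformly positive definite matrix function $\Sigma$ such that, as $r\downarrow0$,*
$$\rho_{1-r}(x)\to\rho(x),\qquad \int|k_{1-r}(x,y)-\varphi_{r\Sigma(x)}(y-x)|\,dy\to0,$$
*uniformly for $x$ in compact sets.*

Both are immediate in the *Brownian model*, where $k_u(x,y)=\varphi_{1-u}(y-x)$. Geometric Brownian motions with a nonsingular covariance reduce to this model by taking logarithms, removing the drift, and changing coordinates linearly.

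The assumptions also hold for a time-homogeneous, uniformly elliptic diffusion whose coefficients and all their derivatives are bounded. Indeed, the classical parametrix estimates (Friedman 1964) show that its transition density over a time $r\le1$ is positive and jointly continuous. It differs from $\varphi_{r\Sigma(x)}(y-x)$ by at most $C\sqrt r\,\varphi_{Cr}(y-x)$, where $\Sigma$ is the diffusion matrix, and its gradient in $y$ is bounded when $r=1$.

## 3. A Likelihood Ratio Estimator

Put $W(u,x,y)=k_u(x,y)/(n\bar q_n(y))$, with $W=\infty$ where $\bar q_n=0$. Let $\hat p_u(x)$ be the projection onto $[0,1]$ of
$$\frac12+\sum_{i=1}^n\Big(Y_i-\frac12\Big)W_i\,1\{W_i\le1\},\qquad W_i=W(u,x,S_i(1)). \tag{2}$$

**Lemma 1.** *For every design, every $A$, and every $u\in(0,1)$,*
$$\mathrm E\big[\hat p_u(S(u))-p_u(S(u))\big]^2\le\tfrac14\,\mathrm E\min\{1,W(u,S(u),S(1))\}.$$

*Proof.* Condition on $S(u)=x$, and write $W=W(u,x,S(1))$. The mean of (2) is $\frac12+\mathrm E[(1_A(S(1))-\frac12)1\{W\le1\}]$. Its squared bias is therefore at most $\frac14\Pr\{W>1\}$. By independence, its variance is at most
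$$\tfrac14\int n\bar q_n(y)\,W(u,x,y)^2\,1\{W(u,x,y)\le1\}\,dy=\tfrac14\,\mathrm E[W1\{W\le1\}].$$
Add the two bounds. Projection does not increase the error. ∎

## 4. Optimal Perturbation

In this section $ms>4$. This means $m\ge3$ for estimation and $m\ge5$ for classification.

### 4.1. General Dynamics

Define
$$w=\rho\,(\det\Sigma)^{-1/m},\qquad J(q)=\int w(y)\,q(y)^{-2/m}\,dy .$$

The reason for this functional is as follows. Near $y$, the simulated terminal points are about $(nq(y))^{-1/m}$ apart. Shortly before the horizon, the real path can no longer diffuse across many of these gaps, and the error becomes of constant order. This period has length proportional to $(nq(y))^{-2/m}\det\Sigma(y)^{-1/m}$. The next theorem shows that it determines the minimax error exactly.

**Theorem 1.** *Let $ms>4$. There is a constant $\kappa\in(0,\infty)$, depending only on $m$ and the error function, such that the following hold under Assumptions 1 and 2.*

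*(a) Suppose that designs $D_n$ satisfy $\bar q_n\to q>0$ pointwise and $\sup_n\int\rho\,\bar q_n^{-\theta}<\infty$ for some $\theta\in(4/(ms),1]$. Then*
$$n^{2/m}\mathcal E_n(D_n)\to\kappa J(q).$$
*In particular, $n^{2/m}\mathcal E_n^0\to\kappa J(\rho)<\infty$.*

*(b) The optimum over all designs satisfies*
$$\lim_{n\to\infty} n^{2/m}\mathcal E_n^*=\kappa\inf_\mu J(q_\mu)\ \ge\ \kappa\Big(\int w^{m/(m+2)}\Big)^{(m+2)/m}. \tag{3}$$

The proof is in Appendix A. The estimator (2) attains the order $n^{-2/m}$ in part (a). To attain the constant, we combine it with a local rule that is not explicit.

### 4.2. Brownian Risk Factors

In general, perturbation can produce only some terminal densities. In the Brownian model, it can produce the best one.

**Corollary 1.** *In the Brownian model with $ms>4$, the unique minimizer of $J(q_\mu)$ is $\mu^*=N(0,(2/m)I)$. Moreover, $\mathcal E_n(\mu^*)\sim\mathcal E_n^*$, and*
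$$\frac{\mathcal E_n^0}{\mathcal E_n^*}\to G_m=\Big(1-\frac2m\Big)^{-m/2}\Big(1+\frac2m\Big)^{-1-m/2}.$$

*Proof.* For any density $q$, Hölder's inequality gives
$$\int w^{m/(m+2)}\le J(q)^{m/(m+2)}\Big(\int q\Big)^{2/(m+2)}, \tag{4}$$
with equality exactly when $q\propto w^{m/(m+2)}$. Here $w=\varphi_1$, so equality means $q=\varphi_{1+2/m}$. Since $q_\mu=\mu*\varphi_1$, characteristic functions show that this happens exactly for $\mu=\mu^*$. Theorem 1(a) applies to $\mu^*$. Finally,
$$J(\varphi_{1+v})=2\pi(1+v)\Big(1-\frac{2}{m(1+v)}\Big)^{-m/2},$$
and the ratio of the values at $v=0$ and $v=2/m$ is $G_m$. ∎

**Remark 1.** Jiang et al. place their initial values on a Sobol sequence. In the setting of Corollary 1, this has no first-order effect on (1). If the empirical law of deterministic initial values converges weakly to $\mu$, then $\bar q_n\to q_\mu$. Also $\bar q_n(y)\ge c\,e^{-(|y|+c')^2/2}$ for some $c,c'>0$. Theorem 1(a) gives the same limit as for independent draws from $\mu$.

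**Remark 2.** The proof of the lower bound on the right of (3) uses only that the paths are independent, with laws not depending on $A$, and that the $q_i$ have a modulus of continuity independent of $i$ and $n$. It therefore covers importance sampling schemes with these properties. In the setting of Corollary 1, none of them improves asymptotically on $\mu^*$.

## 5. Cases with Large Gains

This section concerns estimation in the Brownian model. All upper bounds are attained by the explicit estimator (2). The lower bounds on the optimal error also hold for *adaptive* designs, in which $z_i$ may depend on the earlier paths and labels. The proofs are in Appendix B.

### 5.1. One or Two Risk Factors

For $m\le2$, the integral $J(\rho)$ diverges. Rarely visited states then dominate the unperturbed error, and perturbation changes its order.

**Theorem 2.** *Consider estimation in the Brownian model.*

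*(a) If $m=2$, then*
$$\mathcal E_n^0\sim\frac{(\log n)^2}{16n},\qquad \mathcal E_n^*\sim\mathcal E_n(N(0,I))\sim\frac{\log n}{2n}.$$

*(b) If $m=1$, then $\mathcal E_n^0\sim(\log\log n)/(4n)$, whereas*
$$\liminf_{n\to\infty} n\mathcal E_n^*\ge\frac{2+\pi}8>0.642,\qquad n\,\mathcal E_n(N(0,3/4))<0.653\ \text{ for all }n .$$

Thus the variance $2/m$ remains optimal at $m=2$.

### 5.2. A Single Monitoring Date

Define $\mathcal E_{n,u}$ as in (1), with the time integral replaced by the error at the date $u$.

**Theorem 3.** *For estimation in the Brownian model, every $m\ge1$, and every fixed $u\in(0,1)$,*
$$\mathcal E^0_{n,u}\sim\frac{(1-u)^{-m}}{4n},\qquad \mathcal E^*_{n,u}\sim\mathcal E_{n,u}(N(0,uI))\sim\frac1{4n}\Big(\frac{1+u}{1-u}\Big)^{m/2}.$$
*Hence the gain tends to $(1-u^2)^{-m/2}$.*

## 6. Numerical Examples

The following table evaluates Corollary 1. Because the error is proportional to $n^{-2/m}$, the unperturbed design asymptotically needs $G_m^{m/2}$ times as many paths as the optimal one.

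| $m$ | 3 | 4 | 5 | 10 | 25 | 80 |
|---|---|---|---|---|---|---|
| Optimal standard deviation $\sqrt{2/m}$ | 0.82 | 0.71 | 0.63 | 0.45 | 0.28 | 0.16 |
| Gain $G_m$ | 1.449 | 1.185 | 1.105 | 1.022 | 1.003 | 1.0003 |
| Path ratio $G_m^{m/2}$ | 1.74 | 1.40 | 1.28 | 1.12 | 1.04 | 1.01 |

The first example of Jiang et al. has five independent assets, volatility 0.1, and horizon 0.3. For these dynamics, the optimal standard deviation of each initial log price is $0.1\sqrt{0.3\cdot2/5}\approx3.5\%$. Their uniform 5% perturbation has a standard deviation of about 2.9%.

These values are worst-case limits for fixed $m$. They do not predict the gain for a particular portfolio or regression model at a practical sample size, especially when $m$ is large.

## 7. Conclusions and Future Research

For $m\ge2$ geometric Brownian factors, the asymptotically minimax way to estimate risk over the whole horizon is to add Gaussian noise to the initial log prices, with $2/m$ times their terminal covariance. For $m\ge3$, no choice of independent initial values gains more than $G_m$.

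Three questions remain open. We do not know whether adaptive initial values can exceed $G_m$. We have not treated classification with at most four factors. Finally, our worst-case loss regions vary on fine scales, and a restricted class, such as convex regions, may call for a different perturbation.

## Appendix A. Proof of Theorem 1

Given the terminal points, the rest of the simulated paths has a law that does not depend on $A$. By convexity, averaging a monitor over that law does not increase its error. We may therefore assume that monitors use only terminal points and labels.

By Assumption 1, each $q_i$ and $\bar q_n$ is bounded by $C_0$ and has modulus $\omega$. Hence pointwise convergence of $\bar q_n$ is locally uniform, and the limit is continuous.

We compare the monitoring problem with a local problem of fixed size $N$. Both the lower and the upper comparison hold for every large $N$, which forces the normalized local values to converge.

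### A.1. The Local Problem

Let $U=[0,1)^m$ and $h_N=N^{-2/m}\log N$ for $N\ge2$. A Borel set $B\subset U$ is unknown. One observes $N$ independent uniform points of $U$ and whether each belongs to $B$. Define
$$V_N=\inf_a\sup_B\ \mathrm E\int_0^{h_N}\!\!\int_U\ell_s\big(a(r,x),(\varphi_r*1_B)(x)\big)\,dx\,dr,\qquad \kappa_N=N^{2/m}V_N. \tag{5}$$
Clearly $V_N\le h_N$.

**Lemma A.1.** *There is a finitely supported prior on $B$ under which every rule has average error at least $V_N-1/N$. Also, $\liminf_N\kappa_N>0$.*

*Proof.* We use the minimax theorem of Fan (1953). It states that $\inf\sup=\sup\inf$ for a function that is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set.

The rules are the $[0,1]$-valued elements of $L^2\big((U\times\{0,1\})^N\times(0,h_N)\times U\big)$. They form a weakly compact convex set. For each $B$, the error is convex and norm continuous in the rule, hence weakly lower semicontinuous. The average error is affine in a finitely supported prior. The first claim follows.

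For the second, cut $U$ into $d^m$ equal cubes, where $d=\lceil(2N)^{1/m}\rceil$. Include each in $B$ independently with probability $1/2$. A given cube contains no observation with probability at least $1/2$.

Let $\delta=1/4$ for estimation and $\delta=\min\{\alpha,1-\alpha\}/2$ for classification. There is $c=c(m,\delta)>0$ such that $\varphi_r(\cdot-x)$ gives the cube mass at least $1-\delta$ whenever $r\le cd^{-2}$ and $x$ is in the concentric cube of half the side length. If the cube is unobserved, the target at such $(r,x)$ is at most $\delta$ or at least $1-\delta$, each with conditional probability $1/2$. Every action then has conditional error at least $\min\{1/16,\delta/2\}$. Integrating gives $V_N\ge c'd^{-2}$ for large $N$. ∎

### A.2. Reduction to Cells

Fix $N$, a number $\epsilon\in(0,1/2)$, a closed cube $K$, and a positive continuous function $f$ on $K$. Suppose that $\bar q_n\to q\ge0$. In this subsection, $o(1)$ refers to $n\to\infty$ and is uniform over cells, loss regions, and monitors.

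Partition $K$ into equal cubic blocks with side length of order $n^{-1/(2m)}$. For a block with center $y$, tile space by translates of $\lambda\Sigma(y)^{1/2}U$, choosing $\lambda$ so that each tile has volume $N/(nf(y))$. The tiles contained in the block are called *cells*. For a cell $C$, denote the corresponding values by $y_C$ and $\lambda_C$. Then
$$\lambda_C^2=(N/n)^{2/m}f(y_C)^{-2/m}\det\Sigma(y_C)^{-1/m}. \tag{6}$$

Cells have diameter $O(n^{-1/m})$, so they cover $K$ except for a set of volume $o(1)$. With $\gamma_C=\rho(y_C)|C|\lambda_C^2$, a Riemann sum gives
$$\sum_C\gamma_C=(N/n)^{2/m}\big(J_K(f)+o(1)\big),\qquad J_K(f)=\int_Kwf^{-2/m}. \tag{7}$$

*The data in a cell.* Fix $C$. Replace each $q_i$ on $C$ by its average over $C$, leaving it unchanged elsewhere. Call the resulting joint law of the terminal points the *flattened law*. Its total variation distance from the true law is at most $n|C|\,\omega(\operatorname{diam}C)=o(1)$.

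Under the flattened law, condition on which paths end in $C$ and on all the other terminal points. The points in $C$ are then independent and uniform. Their number $\nu_C$ is a sum of independent Bernoulli variables, so
$$\operatorname{Var}\nu_C\le\mathrm E\nu_C=N\,q(y_C)/f(y_C)+o(1). \tag{8}$$

*The error in a cell.* Write $C=c+\lambda_C\Sigma(y_C)^{1/2}U$. Introduce local coordinates by
$$x=c+\lambda_C\Sigma(y_C)^{1/2}x',\qquad 1-u=\lambda_C^2r'.$$
The *window* of $C$ is the set where $x'\in U$ and $0<r'\le h_N$. Different cells have disjoint windows. Let $B_C\subset U$ be the image of $A\cap C$.

For a given monitor and set $A$, let $E_C$ be the contribution of this window to the expectation in (1). Let $L_C$ be the expected integral in (5), evaluated for that monitor in local coordinates, with $B=B_C$ and with the flattened law. We claim that
$$|E_C/\gamma_C-L_C|\le2m\,h_N^{3/2}+o(1). \tag{9}$$

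The Jacobian of the change of variables is $|C|\lambda_C^2$. By Assumption 2, $\rho_u(x)/\rho(y_C)=1+o(1)$ on the window. That assumption and the continuity of $\Sigma$ also give
$$|p_u(x)-(\varphi_{r'}*1_{B_C})(x')|\le\Pr\{x'+\sqrt{r'}Z\notin U\}+o(1),$$
where $Z$ is standard Gaussian. The integral of this probability over $x'\in U$ is at most $\sqrt{r'}\sum_j\mathrm E|Z_j|\le m\sqrt{r'}$. Now use that $\ell_s$ is 2-Lipschitz. Flattening changes the expectation by $o(1)$, because the integral in (5) is at most $h_N$. This proves (9).

We collect the losses of the comparison in
$$e_N=N^{2/m}\Big(\frac1N+\frac{2h_N}{\epsilon^2N}+2m\,h_N^{3/2}\Big).$$
Since $m\ge3$, we have $e_N\to0$ as $N\to\infty$.

### A.3. The Lower Bound

Suppose only that $\bar q_n\to q\ge0$, and take $f=(q+\epsilon)/(1-2\epsilon)$. By (8), $\mathrm E\nu_C\le(1-\epsilon)N$ for large $n$. Chebyshev's inequality gives $\Pr\{\nu_C>N\}\le1/(\epsilon^2N)$.

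Draw the sets $B_C$ independently from the prior of Lemma A.1, and let $A$ be the union of their copies in the cells. Fix $C$ and work under its flattened law. Condition on the sets in the other cells, on which paths end in $C$, and on the other terminal points. All of these are independent of $B_C$.

When $\nu_C\le N$, the monitor is now a rule for the local problem that uses at most $N$ observations. The prior average of $L_C$ is consequently at least $V_N-1/N-h_N/(\epsilon^2N)$. Summing over cells with (7) and (9) yields
$$\liminf_n n^{2/m}\mathcal E_n(D_n)\ge J_K(f)(\kappa_N-e_N).$$
Let $N\to\infty$, then $K\uparrow\mathbb R^m$ and $\epsilon\downarrow0$. By monotone convergence,
$$\liminf_n n^{2/m}\mathcal E_n(D_n)\ge J(q)\limsup_N\kappa_N . \tag{10}$$
The argument applies equally along any subsequence of $n$.

### A.4. The Upper Bound

Assume the hypotheses of part (a). Fatou's lemma gives $\int\rho q^{-\theta}<\infty$. Since $\theta>2/m$ and $\det\Sigma$ is bounded below, $J(q)<\infty$.

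Apply Lemma 1 with $\min\{1,W\}\le W^\theta$ and Assumption 1. The MSE of $\hat p$ at the date $1-r$ is at most $C_1(nr^{m/2})^{-\theta}$. By Jensen's inequality, the corresponding action has expected error at most
$$\min\{1,\ C_2(n^{2/m}r)^{-\beta}\},\qquad \beta=ms\theta/4>1. \tag{11}$$
The constants do not depend on $n$, $r$, or $A$. Integrating (11) shows that $n^{2/m}\mathcal E_n(D_n)$ is bounded.

Fix $H>0$, $K$, and $\epsilon$, and take $f=q/(1+2\epsilon)$. By (6), for all sufficiently large $N$ we have $\lambda_C^2h_N\ge Hn^{-2/m}$ in every cell. Choose a local rule with worst-case error at most $V_N+1/N$. Define a monitor as follows.

- If $1-u>Hn^{-2/m}$, use the action based on $\hat p$.
- If $1-u\le Hn^{-2/m}$ and $x$ is in a cell containing at least $N$ terminal points, apply the local rule to the first $N$ of them.
- Otherwise, take the action $0$.

By (11), the first case contributes at most $C_3H^{1-\beta}n^{-2/m}$. At the remaining dates, states outside the cells contribute at most $Hn^{-2/m}(\Pr\{S(1)\notin K\}+o(1))$, by Assumption 2.

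By (8), $(1+\epsilon)N\le\mathrm E\nu_C\le2N$ for large $n$. Hence $\Pr\{\nu_C<N\}\le2/(\epsilon^2N)$. Errors are nonnegative, so the remaining contribution of $C$ is at most the error of applying the last two instructions throughout its window. For that monitor,
$$L_C\le V_N+1/N+2h_N/(\epsilon^2N).$$
Equations (7) and (9) now give
$$\limsup_n n^{2/m}\mathcal E_n(D_n)\le(1+2\epsilon)^{2/m}J(q)(\kappa_N+e_N)+H\Pr\{S(1)\notin K\}+C_3H^{1-\beta}.$$
Let $N\to\infty$ along a subsequence attaining $\liminf\kappa_N$. Then let $\epsilon\downarrow0$, $K\uparrow\mathbb R^m$, and $H\to\infty$, in this order. We obtain
$$\limsup_n n^{2/m}\mathcal E_n(D_n)\le J(q)\liminf_N\kappa_N. \tag{12}$$

### A.5. Completion of the Proof

By Assumption 2, the unperturbed design satisfies the hypotheses of (a) for every $\theta\in(4/(ms),1)$. For this design, (10) and (11) show that $\limsup\kappa_N<\infty$. Then (10) and (12) show that $\kappa=\lim\kappa_N$ exists. It is positive by Lemma A.1, and (5) does not involve the dynamics. Part (a) follows from (10) and (12).

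For (b), let $\mu$ be any law. The design $(1-\epsilon)\mu+\epsilon\delta_0$ has terminal density at least $\epsilon\rho$, so (a) applies to it. Its value of $J$ is at most $(1-\epsilon)^{-2/m}J(q_\mu)$. This gives $\limsup n^{2/m}\mathcal E_n^*\le\kappa\inf_\mu J(q_\mu)$.

Conversely, choose designs along a subsequence whose normalized errors tend to $\liminf n^{2/m}\mathcal E_n^*$. By the Arzelà–Ascoli theorem, we may assume that $\bar q_n\to q$. By (10), this lower limit is at least $\kappa J(q)$. Each density $(1-\epsilon)\bar q_n+\epsilon\rho$ has the form $q_\mu$. Dominated convergence, with dominating function $w(\epsilon\rho)^{-2/m}$, therefore gives
$$\inf_\mu J(q_\mu)\le J\big((1-\epsilon)q+\epsilon\rho\big)\le(1-\epsilon)^{-2/m}J(q).$$
Letting $\epsilon\downarrow0$ proves the equality in (3). The inequality is (4). Since (4) also holds when $\int q\le1$, combining it directly with (10) proves Remark 2. ∎

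## Appendix B. Proofs of Theorems 2 and 3

Write $r=1-u$, and define
$$\psi_r(y)=\int\varphi_{1-r}(x)\varphi_r(y-x)^2\,dx=(4\pi r)^{-m/2}\varphi_{1-r/2}(y).$$
Gaussian integration gives
$$\int\frac{\psi_r}{\varphi_{1+v}}=\Big(\frac{(1+v)^2}{r(r+2v)}\Big)^{m/2},\qquad \Big(\int\sqrt{\psi_r}\Big)^2=\Big(\frac{2-r}{r}\Big)^{m/2}. \tag{13}$$
In Lemma 1, integrate first over $S(u)$. For the design $N(0,vI)$ and every $A$, the MSE of $\hat p$ at the date $1-r$ is at most
$$\frac14\int\min\Big\{\varphi_1,\ \frac{\psi_r}{n\varphi_{1+v}}\Big\}. \tag{14}$$

### B.1. A Lower Bound for Adaptive Designs

For disjoint cubes $Q_1,\dots,Q_d$, put
$$\Gamma_j(r)=\mathrm E\big[\Pr\{S(1)\in Q_j\mid S(1-r)\}^2\big].$$
The endpoints of two conditionally independent continuations of $S(1-r)$ have joint density $\psi_r((y+y')/2)\,e^{-|y-y'|^2/(4r)}$. Hence, if $Q_j$ has side length $\lambda$,
$$\Gamma_j(r)\ge\lambda^{2m}e^{-m\lambda^2/(4r)}\inf_{Q_j}\psi_r. \tag{15}$$
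For $\eta\sim\mathrm{Beta}(b,b)$, let $c_b=4\big(\mathrm E\sqrt{\eta(1-\eta)}\big)^2$. Note that $c_b\to1$ as $b\to\infty$.

**Lemma B.1.** *For every adaptive design and every $b>0$, there are numbers $M_j\ge0$ with $\sum_jM_j\le n$ such that*
$$4\mathcal E_{n,1-r}\ge c_bF(r),\qquad 4\mathcal E_n\ge c_b\int_0^1F(r)\,dr,\qquad F(r)=\sum_j\frac{\Gamma_j(r)}{M_j+2b+1}.$$
*For the unperturbed design, $M_j=n\int_{Q_j}\varphi_1$.*

*Proof.* First consider an auxiliary experiment. Draw $\eta_1,\dots,\eta_d$ independently from $\mathrm{Beta}(b,b)$. A path ending in $Q_j$ receives a fresh Bernoulli$(\eta_j)$ label, and all other paths receive the label $0$. The target is
$$p_u^\eta(x)=\sum_j\eta_j\Pr\{S(1)\in Q_j\mid S(u)=x\}.$$
Let $\nu_j$ count the terminal points in $Q_j$, and set $M_j=\mathrm E\nu_j$.

The factors of the likelihood that describe the initial values and paths do not involve $\eta$. The posterior is therefore a product of Beta laws. If $\hat\eta_j$ is the posterior mean, the posterior variance is $\hat\eta_j(1-\hat\eta_j)/(\nu_j+2b+1)$. The Cauchy–Schwarz inequality and the concavity of $\sqrt{t(1-t)}$ give
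$$\mathrm E\frac{\hat\eta_j(1-\hat\eta_j)}{\nu_j+2b+1}\ge\frac{\big(\mathrm E\sqrt{\hat\eta_j(1-\hat\eta_j)}\big)^2}{M_j+2b+1}\ge\frac{c_b}{4(M_j+2b+1)}.$$
By posterior independence, every monitor has average squared error at least $c_bF(r)/4$ at each date $1-r$.

To return to loss regions, cut each $Q_j$ into subcubes of volume at most $\tau$. Given $\eta$, include each subcube of $Q_j$ in $A$ independently with probability $\eta_j$. The two experiments can be coupled to agree until two paths end in the same subcube. Each conditional terminal density is at most $1$, so this event has probability at most $n^2\tau$. Furthermore,
$$\mathrm E\big(p_u(x)-p_u^\eta(x)\big)^2\le\tau(1-u)^{-m/2}.$$
Let $\tau\downarrow0$ with $n$ fixed. By bounded convergence, the error averaged over $A$ tends to the auxiliary error, both at a fixed date and after integration in time. The supremum over $A$ is at least this average. ∎

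For arbitrary designs, we use the Cauchy–Schwarz inequality in the form
$$F(r)\ge\frac{\big(\sum_j\sqrt{\Gamma_j(r)}\big)^2}{n+(2b+1)d}. \tag{16}$$
In each application below, $b$ is held fixed and is sent to infinity last.

### B.2. Proof of Theorem 3

The upper bounds follow from (13) and (14), with $v=0$ and $v=1-r$.

For the lower bounds, partition a fixed cube $K$ into cubes of side $\lambda$. Let $n\to\infty$, then $\lambda\downarrow0$, then $K\uparrow\mathbb R^m$. For the unperturbed design, Lemma B.1 and (15) give
$$\liminf 4n\,\mathcal E^0_{n,1-r}\ge c_b\int\psi_r/\varphi_1 .$$
For arbitrary designs, (15) and (16) give the bound $c_b(\int\sqrt{\psi_r})^2$. By (13), both match the upper bounds. ∎

### B.3. Proof of Theorem 2(a)

Here $m=2$. Put $\Lambda=\log n$.

*Optimal design, upper bound.* For $v=1$, the first integral in (13) is at most $2/r$. Thus
$$4\mathcal E_n(N(0,I))\le\int_0^1\min\{1,2/(nr)\}\,dr=\frac{2\Lambda+O(1)}n .$$

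*Optimal design, lower bound.* Partition a fixed square $K$ into equal squares with side $\lambda$ of order $\Lambda/\sqrt n$. Then $d=o(n)$. Uniformly for $\lambda^2\Lambda\le r\le1/\Lambda$, (15) and (16) give
$$F(r)\ge\frac{1-o(1)}{4\pi nr}\Big(\int_K\sqrt{\varphi_1}\Big)^2 .$$
The integral of $1/r$ over this range is $(1-o(1))\Lambda$. Since $(\int_{\mathbb R^2}\sqrt{\varphi_1})^2=8\pi$, we obtain $\liminf4n\mathcal E_n^*/\Lambda\ge2$.

*Unperturbed design, upper bound.* We have $\psi_r/(n\varphi_1)\le\zeta/(2\pi)$, where $\zeta=1/(nr(2-r))$. If $r\ge1/n$, then $\zeta\le1$. The substitution $t=|y|^2/2$ bounds the integral in (14) by
$$\int_0^\infty\min\{e^{-t},\zeta\}\,dt=\zeta\big(1+\log(1/\zeta)\big).$$
Consequently,
$$4n\mathcal E_n^0\le1+\int_{1/n}^1\frac{1+\log(2nr)}{r(2-r)}\,dr=\frac{\Lambda^2}4+O(\Lambda).$$

*Unperturbed design, lower bound.* Fix $\epsilon\in(0,1)$. Take the blocks of a square grid of side $1/\Lambda$ that lie in the disk $\{|y|^2/2\le(1-\epsilon)\Lambda\}$. On each block, $\varphi_1$ varies by a factor $1+o(1)$, uniformly over the blocks. Subdivide the block with center $y$ dyadically into squares whose side $\lambda$ satisfies
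$$\Lambda\le n\lambda^2\varphi_1(y)\le4\Lambda .$$
This is possible for large $n$ because $n\varphi_1(y)\ge n^\epsilon/(2\pi)$. For each resulting square, $M_j+2b+1=(1+o(1))n\lambda^2\varphi_1(y)$.

If $\lambda^2\Lambda\le r\le\Lambda^{-2}$, both the exponential in (15) and the ratio $\varphi_{1-r/2}/\varphi_1$ on the disk are $1+o(1)$. Hence
$$\int_0^1\Gamma_j(r)\,dr\ge(1-o(1))\frac{\lambda^4\varphi_1(y)}{4\pi}\log\frac1{\lambda^2\Lambda^3}.$$
The logarithm equals $\Lambda-|y|^2/2-O(\log\Lambda)$. Summing over squares and using polar coordinates,
$$n\int_0^1F(r)\,dr\ge\frac{1-o(1)}{2}\int_0^{(1-\epsilon)\Lambda}(\Lambda-t)\,dt=(1-\epsilon^2-o(1))\frac{\Lambda^2}4 .$$
Apply Lemma B.1 and let $\epsilon\downarrow0$. ∎

### B.4. Proof of Theorem 2(b)

Here $m=1$.

*Optimal design.* Use the fixed partitions of Section B.2 in (16), and integrate over $r$. Lemma B.1, Fatou's lemma, and (13) give
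$$\liminf4n\mathcal E_n^*\ge\int_0^1\sqrt{(2-r)/r}\,dr=1+\frac\pi2 .$$
In the other direction, (13) and (14) give
$$4n\mathcal E_n(N(0,v))\le\int_0^1\frac{(1+v)\,dr}{\sqrt{r(r+2v)}}=2(1+v)\operatorname{arsinh}\frac1{\sqrt{2v}} .$$
At $v=3/4$, the right side is less than $2.61$.

*Unperturbed design, upper bound.* A direct calculation shows that
$$\psi_r/\varphi_1=r^{-1}\varphi_{(2-r)/r}. \tag{17}$$
Let $R=\sqrt{2\log n}$. The region $|y|>R$ has $\varphi_1$-mass at most $2/n$. The integral of (17) over $[-R,R]$ is at most $\min\{1/r,R/\sqrt r\}$. By (14),
$$4n\mathcal E_n^0\le2+\int_0^1\min\{1/r,R/\sqrt r\}\,dr=\log\log n+O(1).$$

*Unperturbed design, lower bound.* Now let $R=\sqrt{\log n}$. Partition $[-R,R]$ into equal intervals with length of order $n^{-1/4}$. Then $\min_jM_j\to\infty$. Both $\varphi_1$ and $\psi_r$ vary by a factor $1+o(1)$ on each interval, uniformly in the interval and in $r$.

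Fix $H>2$. Uniformly for $H/R^2\le r<1$, equations (15) and (17) and Chebyshev's inequality give
$$nF(r)\ge\frac{1-o(1)}r\int_{-R}^R\varphi_{(2-r)/r}\ge\frac{1-2/H-o(1)}r .$$
Integrating yields $4n\mathcal E_n^0\ge c_b(1-2/H-o(1))\log\log n$. Let $H\to\infty$. ∎

## References

Berthet P, Fort JC (2020) Exact rate of convergence of the expected $W_2$ distance between the empirical and true Gaussian distribution. *Electron. J. Probab.* 25.

Broadie M, Glasserman P (2004) A stochastic mesh method for pricing high-dimensional American options. *J. Comput. Finance* 7(4).

Caglioti E, Pieroni F (2023) Random matching in 2D with exponent 2 for Gaussian densities. arXiv:2302.02602.

Cai X, Yang Y, Jiang G (2020) Online risk measure estimation via natural gradient boosting. *Proc. 2020 Winter Simulation Conf.*

Efromovich S (2007) Conditional density estimation in a regression setting. *Ann. Statist.* 35(6).

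Fan K (1953) Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39(1).

Feng M, Song E (2020) Optimal nested simulation experiment design via likelihood ratio method. arXiv:2008.13087.

Feng M, Staum J (2017) Green simulation: Reusing the output of repeated experiments. *ACM Trans. Modeling Comput. Simulation* 27(4).

Friedman A (1964) *Partial Differential Equations of Parabolic Type* (Prentice-Hall).

Graf S, Luschgy H (2000) *Foundations of Quantization for Probability Distributions* (Springer).

Ionides EL (2008) Truncated importance sampling. *J. Comput. Graph. Statist.* 17(2).

Jiang G, Hong LJ, Nelson BL (2019) Online risk monitoring using offline simulation. *INFORMS J. Comput.*, doi:10.1287/ijoc.2019.0892.

Ledoux M (2017) On optimal matching of Gaussian samples. *Zap. Nauchn. Sem. POMI* 457.

Létourneau P, Stentoft L (2023) Simulated Greeks for American options. *Quant. Finance* 23(4).

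Rasmussen NS (2005) Control variates for Monte Carlo valuation of American options. *J. Comput. Finance* 9(1).

Talagrand M (2018) Scaling and non-standard matching theorems. *C. R. Math.* 356(6).

Wang DY, Liang G, Zhang K, Zhu Q (2026) Reliable real-time value at risk estimation via quantile regression forest with conformal calibration. arXiv:2602.01912.

Zador PL (1982) Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inform. Theory* 28(2).
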